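# Washing Without a Bias Floor: Optimal Recovery of the Consensus Distribution from Watermarked LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A user with access to $N$ independently watermarked language models can try to reconstruct the distribution that they all perturb. Wu et al. (2026) proved that, for bounded perturbations, averaging has $\ell_\infty$ error $O(\sqrt{\log(|\mathcal V|/\beta)/N}+\eta^2)$ with probability $1-\beta$. Here $\mathcal V$ is the vocabulary and $\eta^2$ measures watermark strength. We give an aggregation rule with total variation error $O(\eta\sqrt{\log(2/\beta)/N})$, which has no bias floor and no vocabulary factor, and we prove that this rate is optimal. The rule needs only bounded variances, and it tolerates $f$ arbitrarily coordinated providers at the optimal extra cost $\eta\sqrt{f/N}$. Under these weaker assumptions we find a sharp threshold at $N\sim\log|\mathcal V|/(2\log\log|\mathcal V|)$. Above it our rule attains the optimal rate, and below it every rule has worst-case error tending to one. For entire texts of $T$ tokens, the optimal error is of order $\min\{1,\eta\sqrt{T/N}\}$.

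## 1 Introduction

Text watermarks support attribution by making key-dependent changes to a model's next-token distribution (Kirchenbauer et al., 2023). When several providers perturb the same underlying distribution with unrelated keys, their outputs are noisy measurements of it. A user who reconstructs that distribution can generate unwatermarked text. How accurately can this be done, and how many providers does it take?

Wu et al. (2026) formalised the problem and analysed the linear ensemble $\bar p_N=N^{-1}\sum_i p_i$. For independent, centred logit perturbations bounded by one, their main theorem gives
$$
\|\bar p_N-p^*\|_\infty\lesssim\sqrt{\frac{\log(|\mathcal V|/\beta)}{N}}+\eta^2 \tag{1}
$$
with probability $1-\beta$. The bound does not tend to zero with $N$, and its first term does not improve for weak watermarks. It also controls single tokens at a single context, whereas detectors use large sets of tokens across many positions.

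The floor $\eta^2$ is a real property of linear averaging, so removing it requires another rule. Averaging logits removes it when the perturbations are bounded. Without boundedness that rule can fail completely, because one overestimated rare token can take nearly all the mass. We combine a robust estimate of the log-odds with one-sided caps, under which a token can be grossly overestimated only if almost every provider overstates it. Our contributions are as follows.

1. **An optimal recovery theorem.** We obtain Kullback–Leibler error $O(\eta^2(f+\log(2/\beta))/N)$ under second-moment assumptions, with $f$ arbitrary providers (Theorem 2.3). No rule has a better rate, even in $\ell_\infty$ (Theorem 3.1).
2. **A sharp vocabulary threshold.** If log-odds perturbations have variance at most $\sigma^2$, the optimal rate is attainable for $|\mathcal V|\le(N\log N/(17\sigma))^{2N}$. Recovery is impossible for $|\mathcal V|\ge(5N\log N/\sigma)^{2N}$ (Theorem 3.2).
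3. **Guarantees for entire texts.** We prove matching upper and lower bounds on the error in the law of the generated text, allowing any dependence between contexts (Theorems 2.4 and 3.1).

## 2 Methodology

The vocabulary $\mathcal V$ is finite, with $|\mathcal V|\ge2$. Model distributions have full support, and logarithms are natural. We use Pinsker's inequality in the form $\|p-q\|_\infty\le\mathrm{TV}(p,q)\le\sqrt{\mathrm{KL}(p\|q)/2}$.

### 2.1 Problem Formulation

**Definition 2.1 (Consensus and perturbations; Wu et al., 2026).** At context $x$ there is a deterministic consensus distribution $p^*(\cdot|x)$. Provider $i$ has a random perturbation $\delta_i(\cdot,x)$ and the distribution
$$p_i(v|x)\propto p^*(v|x)\exp(\delta_i(v,x)).$$

We omit $x$ when it is fixed.

**Assumption 2.2 (Second-moment perturbations).** There are $\sigma,\eta>0$ and an integer $f\ge0$ such that the following hold at every context.

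**(a) Log-odds variance:** $\mathrm{Var}(\delta_i(v)-\delta_i(u))\le\sigma^2$ for all $i,u,v$.

**(b) Independence:** The vectors $\delta_1,\dots,\delta_N$ are independent.

**(c) Zero mean:** $\mathbb E\delta_i(v)=0$ for all $i,v$.

**(d) Weighted variance:** $\mathbb E[\mathrm{Var}_{u\sim p^*}(\delta_i(u))]\le\eta^2$ for all $i$.

**(e) Coordinated providers:** The user receives distributions $q_1,\dots,q_N$ with $q_i=p_i$ for all but at most $f$ indices. The exceptional indices and their reports may depend arbitrarily on $p^*$ and all the perturbations.

Conditions (b)–(d) are those of Wu et al. They also require $f=0$ and $\|\delta_i\|_\infty\le1$. We call their setting the *bounded model*; it satisfies (a) with $\sigma=2$. The providers need not be identically distributed, and the coordinates of each $\delta_i$ may be dependent.

### 2.2 Watermark Removal via Capped Median Pooling

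Choose an integer $m$ such that
$$
m\ge\max\{4,\ f,\ 100\sigma\},\qquad N\ge10^5(1+\sigma^2)m. \tag{2}
$$
Split the providers into $4m-1$ fixed blocks whose sizes differ by at most one. For $y\in\mathbb R^N$, let $\mathrm{MoM}(y)$ be the median of the block means, and let $y_{(k)}$ be the $k$-th smallest entry. Put $k_1=3m$, $k_2=\lfloor N/8\rfloor$ and $c_j=e\sigma N/k_j$. Define
$$
F(y)=\min\bigl\{\mathrm{MoM}(y),\ \ y_{(k_1+m)}+c_1,\ \ y_{(k_2+m)}+c_2\bigr\}.
$$
Each *anchor* token $u$ gives a distribution
$$
R_u(v)\propto\exp F\Bigl(\bigl(\log\tfrac{q_i(v)}{q_i(u)}\bigr)_{i=1}^N\Bigr).
$$
Fix any token $o$ in advance. The **capped median pool** is
$$
\hat p_N=\sum_{u\in\mathcal V}R_o(u)\,R_u .
$$
To sample from it, draw $u\sim R_o$ and output $v\sim R_u$. This takes $O(N|\mathcal V|)$ operations, the same order as linear averaging. The rule does not use $\eta$.

**Theorem 2.3 (Optimal Convergence to the Consensus).** *Under Assumption 2.2 and (2), let*
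$$
\rho=|\mathcal V|\Bigl(\frac{16\sigma}{N\log N}\Bigr)^{2(N-9m)} .
$$
*At any fixed context, with probability at least $1-3e^{-m}-\rho$,*
$$
\mathrm{KL}(p^*\|\hat p_N)\le 6000\,\frac{m\eta^2}{N}.
$$
*If $\|\delta_i\|_\infty\le\sigma$ almost surely for all $i$, then $\rho$ may be replaced by zero.*

In the bounded model, take $\sigma=2$ and $m=200+\lceil\log(3/\beta)\rceil$. For every vocabulary, and with probability at least $1-\beta$, the theorem gives
$$
\|\hat p_N-p^*\|_\infty\le\mathrm{TV}(\hat p_N,p^*)\lesssim\eta\sqrt{\frac{\log(2/\beta)}{N}},
$$
provided $N\ge C\log(2/\beta)$ for an absolute constant $C$. For smaller $N$ the right side of (1) is bounded below by a constant. The theorem therefore improves (1) throughout the range in which (1) is informative.

*Proof sketch.* Let $\varepsilon(v,u)$ be the error in the estimated log-odds of $v$ against $u$. Up to a normalising factor, convexity bounds the divergence by
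$$
\sum_{u,v}p^*(u)p^*(v)\ \underbrace{\varepsilon(v,u)^2}_{\text{estimation error}}\ \underbrace{e^{\varepsilon(u,o)+\max\{\varepsilon(v,u),0\}}}_{\text{inflation}} .
$$

*Bounding the estimation error.* The caps are loose enough to preserve the accuracy of median-of-means. Drawing the anchor from $R_o$ produces the weights $p^*(u)p^*(v)$, under which the average log-odds variance is at most $2\eta^2$.

*Bounding the inflation.* Each cap is respected by most providers, and each provider's log-odds add along the path $o\to u\to v$. The two passes are thus controlled jointly by order statistics indexed by single tokens. We need neither sample splitting nor a union bound over pairs, which is what preserves the exponent $2N$ in $\rho$. Appendix A contains the full proof. ∎

### 2.3 From One Context to Entire Texts

Fix a prompt. Let $P^*$ be the law of $T$ tokens generated from $p^*$. Given the providers' reports at all contexts, let $\hat P$ be the law of $T$ tokens generated from $\hat p_N$.

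**Theorem 2.4 (Recovery of the Text Distribution).** *Under the hypotheses of Theorem 2.3, with any dependence between contexts,*
$$
\mathbb E\,\mathrm{TV}(P^*,\hat P)\le20\,\eta\sqrt{\frac{mT}{N}}+T\Bigl[\rho+\Bigl(\frac{100m\sigma^2}{N}\Bigr)^{m/2}\Bigr].
$$

For fixed $m,\sigma$ and $\mathcal V$, the last term is $O(T/N^2)$. The theorem bounds the expected excess of any detector's flagging rate over its rate on consensus text, even if the detector holds all the keys. The proof is in Appendix B.

## 3 Optimality and Comparison with Baselines

An *aggregator* is any possibly randomised map from the reports to a distribution $\tilde p$. It may know $\sigma$, $\eta$ and $f$. The results of this section are proved in Appendices C and D.

### 3.1 Optimality of the Rates

**Theorem 3.1 (Lower Bounds).** *Let $0<\eta\le\min\{1,\sigma\}$. For any vocabulary and any aggregator, each of the following holds on some instance of Assumption 2.2.*

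1. *If $0<\log\frac1{4\beta}\le N$, then $\|\tilde p-p^*\|_\infty\ge\frac{\eta}{12}\sqrt{\frac1N\log\frac1{4\beta}}$ with probability at least $\beta$.*
2. *If $1\le f\le N$, then $\|\tilde p-p^*\|_\infty\ge\frac\eta9\sqrt{f/N}$ with probability at least $1/4$.*
3. *If the aggregator sees the reports at all contexts and outputs any law $\tilde P$ on $\mathcal V^T$, then $\mathbb E\,\mathrm{TV}(P^*,\tilde P)\ge\frac1{192}\min\{1,\eta\sqrt{T/N}\}$.*

*The instances in parts 1 and 3 belong to the bounded model.*

For fixed $\sigma$, Theorem 2.3 thus has the optimal dependence on $\eta$, $N$, $f$ and the confidence level.

### 3.2 The Vocabulary Threshold

The vocabulary enters Theorem 2.3 only through $\rho$. This restriction is also essentially exact.

**Theorem 3.2 (Sharp Threshold).** *Fix $\sigma,\eta>0$ and $f\ge0$, and let $N\to\infty$. Suprema are over instances of Assumption 2.2 on $\mathcal V$.*

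1. *If $|\mathcal V|\le\bigl(\frac{N\log N}{17\sigma}\bigr)^{2N}$, the capped median pool with $m=\lceil\max\{4,f,100\sigma\}\rceil$ satisfies*
$$\sup\mathbb E\,\mathrm{TV}(\hat p_N,p^*)\le(20+o(1))\,\eta\sqrt{m/N}.$$
2. *If $|\mathcal V|\ge\bigl(\frac{5N\log N}{\sigma}\bigr)^{2N}$, then*
$$\inf_{\tilde p}\ \sup\mathbb E\|\tilde p-p^*\|_\infty\to1.$$

Both boundaries have the form $\log|\mathcal V|=(2+o(1))N\log N$. The critical number of providers is therefore
$$
N=(1+o(1))\frac{\log|\mathcal V|}{2\log\log|\mathcal V|}.
$$
Condition (a) cannot simply be deleted. Under (b)–(d) alone, the worst-case expected error is at least $1/2$ for every $N$, even with two tokens (Appendix C.3).

### 3.3 Comparison with Linear and Logarithmic Pooling

Let $p^{\log}_N\propto\prod_i p_i^{1/N}$, and let $P^{\log}$ be the corresponding law of $T$ tokens.

**Proposition 3.3 (The Classical Pools).**

1. *In the bounded model, for all $N$ and $T$,*
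$$\mathbb E\,\mathrm{KL}(p^*\|p_N^{\log})\le1.1\,\eta^2/N,\qquad \mathbb E\,\mathrm{TV}(P^*,P^{\log})\le\tfrac34\eta\sqrt{T/N}.$$
2. *In the bounded model, with probability at least $1-\beta$,*
$$\mathrm{TV}(\bar p_N,p^*)\le\frac{\eta}{2\sqrt N}+\sqrt{\frac{\log(1/\beta)}{2N}}+2.2\,\eta^2.$$
3. *For each $\eta\le1$, some instance of the bounded model has $\lim_N\|\bar p_N-p^*\|_\infty\ge\eta^2/50$ almost surely.*
4. *For fixed $\sigma,\eta>0$ and $f=0$, there are instances of Assumption 2.2 with $|\mathcal V|=N^2+1$ on which $\|p^{\log}_N-p^*\|_\infty\to1$ in probability.*

Part 2 strengthens (1) for the linear ensemble itself, and part 3 shows that its floor cannot be removed. Part 1 and Theorem 3.1 determine the optimal whole-text error in the bounded model, up to absolute constants, for all $N$, $T$ and $\eta\le1$. By part 4, logarithmic pooling can fail under second moments with about $N^2$ tokens, whereas the capped pool handles $N^{(2+o(1))N}$.

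## 4 Related Works

**Removing and Diluting Watermarks.** Pang et al. (2024) showed how access to several keys enables watermark removal. The perturbation model and the bound (1) are due to Wu et al. (2026), the closest predecessor of this paper. Li (2026) studies detection of one provider's key in a mixture. For red–green watermarks on a common base model, that work finds a detection length quadratic in the number of providers. Our target is the consensus distribution itself, and our lower bounds apply to all aggregators.

**Pooling and Robust Estimation.** Linear and logarithmic pooling are classical (Genest and Zidek, 1986). Razafindralambo et al. (2026) compare them with other power means through likelihood. Median-of-means goes back to Nemirovsky and Yudin (1983); see Lugosi and Mendelson (2019) for its analysis. One-sided errors in heavy-tailed estimation are studied by van Parys and Zwart (2025). Aden-Ali et al. (2026) prove small-sample $\ell_\infty$ lower bounds for heavy-tailed means using products of two-point laws, a type of construction that we also use for Theorem 3.2. Theorem 3.1 adapts the standard two-point and hypercube methods (Tsybakov, 2009).

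General mean-estimation bounds do not directly give Theorem 2.3. The relevant norm, $L^2(p^*)$, is unknown to the user, and a small logit error in that norm need not remain small after the softmax.

## 5 Conclusion

The consensus distribution can be recovered at the optimal rate $\eta/\sqrt N$ from second moments alone, down to a sharp threshold on the number of providers. Coordination among $f$ providers adds an error of order $\eta\sqrt{f/N}$.

The constants in Theorem 2.3 are large and have not been optimised. For ensembles of a few models, the applicable statement is Proposition 3.3. Like (1), our results require full next-token distributions on a common vocabulary, and they do not cover watermarks whose keyed distribution is a point mass. We report no experiments.

## Impact Statement

This work quantifies an existing route to watermark removal. The upper bounds could inform attacks. Together with the lower bounds, they also tell providers how much protection independent keys and partial coordination offer in this model.

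## Appendix A. Proof of the Main Theorem

Write $p=p^*$, $z_+=\max\{z,0\}$ and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. We use two elementary facts. For independent events $A_i$, a union bound over $k$-subsets gives
$$
\mathbb P(\text{at least $k$ of the $A_i$ occur})\le\frac{(\sum_i\mathbb P(A_i))^k}{k!}\le\Bigl(\frac ek\sum_i\mathbb P(A_i)\Bigr)^k. \tag{3}
$$
Next, let $\psi(z)=e^z-1-z$. If $R\propto pe^h$, then $\log z\le z-1$ and Taylor's theorem give
$$
\mathrm{KL}(p\|R)=\log\sum_vp(v)e^{h(v)}-\sum_vp(v)h(v)\le\sum_vp(v)\psi(h(v))\le\frac12\sum_vp(v)h(v)^2e^{h(v)_+}. \tag{4}
$$

Define
$$
D_i(v,u)=\delta_i(v)-\delta_i(u),\qquad \tilde D_i(v,u)=\log\frac{q_i(v)}{q_i(u)}-\log\frac{p(v)}{p(u)}.
$$
These agree outside a set of at most $m$ exceptional indices. Put $\varepsilon(v,u)=F(\tilde D(v,u))$. Since $F(y+a\mathbf 1)=F(y)+a$ and $F(0)=0$,
$$R_u(v)\propto p(v)e^{\varepsilon(v,u)},\qquad\varepsilon(u,u)=0.$$
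Let $s_{uv}^2=N^{-1}\sum_i\mathbb ED_i(v,u)^2$. Conditions (a), (c) and (d) give
$$
s_{uv}^2\le\sigma^2,\qquad\sum_{u,v}p(u)p(v)s_{uv}^2=\frac2N\sum_i\mathbb E\,\mathrm{Var}_p(\delta_i)\le2\eta^2. \tag{5}
$$

**Step 1: Accuracy for each pair.** Fix $u,v$ and $t>0$, and drop $(v,u)$ from the notation. If $|\varepsilon|>t$, then either $|\mathrm{MoM}(\tilde D)|>t$, or $\tilde D_{(k_j+m)}<-c_j-t$ for some $j\in\{1,2\}$.

In the first case, at least $2m$ block means of $\tilde D$ exceed $t$ in absolute value. Hence at least $m$ block means of $D$ do. Each block has at least $N/(5m)$ members, so by Chebyshev's inequality the probabilities of these independent block events sum to at most $25m^2s^2/(Nt^2)$. By (3), this case has probability at most $(25e\,ms^2/(Nt^2))^m$.

In the second case, write $k=k_j$, $\lambda=N/k$ and $c=c_j=e\sigma\lambda$. Note that $3m\le k\le N$. At least $k$ of the $D_i$ are below $-c-t$. By (3), this has probability at most
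$$
\Bigl(\frac{e\lambda s^2}{(c+t)^2}\Bigr)^k\le\Bigl(\frac{e\lambda s^2}{t^2}\Bigr)^m\Bigl(\frac{e\lambda\sigma^2}{c^2}\Bigr)^{k-m}=\Bigl(\frac{s^2}{t^2}\Bigr)^m\Bigl(\frac{eN}{k}\Bigr)^{-(k-2m)}\le\Bigl(\frac{3ms^2}{eNt^2}\Bigr)^m.
$$
The last inequality holds because $(k-2m)\log(eN/k)$ has derivative $\log(N/k)+2m/k>0$ on $[3m,N]$.

Since $25e+6/e<70.2$, adding the three bounds yields
$$
\mathbb P(|\varepsilon|>t)\le(a/t^2)^m,\qquad a=70.2\,ms^2/N. \tag{6}
$$
Thus $\mathbb E|\varepsilon|^m\le\int_0^\infty\min\{1,a^m/w^2\}\,dw=2a^{m/2}$. As $m\ge4$,
$$
\|\varepsilon(v,u)^2\|_{2}\le\|\varepsilon(v,u)^2\|_{m/2}\le\sqrt2\,a\le100\,ms_{uv}^2/N. \tag{7}
$$

**Step 2: One envelope for both passes.** Put $n_j=N-2k_j-3m$. Then $n_1=N-9m$, and both $n_j$ are at least $N/2$. Let $W_j(v)$ be the $n_j$-th largest of $D_1(v,o),\dots,D_N(v,o)$, and set
$$U(v)=\min_{j\in\{1,2\}}\{W_j(v)+2c_j\}.$$

Fix $u,v,j$. By the definition of $F$, fewer than $k_j+m$ indices have $\tilde D_i(u,o)<\varepsilon(u,o)-c_j$. Likewise, fewer than $k_j+m$ have $\tilde D_i(v,u)<\varepsilon(v,u)-c_j$. Discard these indices and the exceptional ones. At least $n_j$ indices remain, and each satisfies
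$$
D_i(v,o)=D_i(v,u)+D_i(u,o)\ge\varepsilon(v,u)+\varepsilon(u,o)-2c_j.
$$
Therefore $\varepsilon(u,o)+\varepsilon(v,u)\le U(v)$ for all $u,v$. Taking $v=u$ also gives $\varepsilon(u,o)\le U(u)$. Together these imply
$$
g(v,u):=\varepsilon(u,o)+\varepsilon(v,u)_+\le\max\{U(u),U(v)\}. \tag{8}
$$

Independence and Chebyshev's inequality give, for $t>0$,
$$\mathbb P(W_j(v)>t)\le2^N(\sigma/t)^{2n_j}\le(2\sigma/t)^{2n_j}.$$
Since $k_2\ge N/9$, we have $2c_2\le50\sigma$. Hence
$$
\mathbb P(U(v)>t)\le\mathbb P(W_2(v)>t/2)\le(4\sigma/t)^N\qquad(t\ge100\sigma). \tag{9}
$$
Set $M=\frac14N\log N$. By (2), $2c_1\le N/50\le M/2$. A union bound over single tokens now gives
$$
\mathbb P\bigl(\max_vU(v)>M\bigr)\le\sum_v\mathbb P(W_1(v)>M/2)\le|\mathcal V|(4\sigma/M)^{2n_1}=\rho. \tag{10}
$$
If $\|\delta_i\|_\infty\le\sigma$ for all $i$, then $U(v)\le52\sigma\le M$, and this probability is zero.

**Step 3: Bounding the inflation.** Fix $u,v$, write $g=g(v,u)$, and let $J(v,u)=e^g\mathbf 1\{1<g\le M\}$. If $g>1$, one of $|\varepsilon(u,o)|$ and $|\varepsilon(v,u)|$ exceeds $1/2$. By (6) and (2),
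$$\mathbb P(g>1)\le2(281\cdot10^{-5})^m.$$
Cover $(100\sigma,M]$ by at most $M+1$ unit intervals with left endpoints in $[100\sigma,M]$. Using (8) and (9),
$$
\mathbb EJ^2\le e^{200\sigma}\,\mathbb P(g>1)+2e^2(M+1)\max_{100\sigma\le t\le M}e^{2t}(4\sigma/t)^N .
$$
The function being maximised is log-convex, so its maximum is at an endpoint. At $t=100\sigma$ it equals $e^{200\sigma}25^{-N}$. At $t=M$ it equals $(16\sigma/(\sqrt N\log N))^N$, which is at most $25^{-N}$ because $\sqrt N\ge400\sigma$. Since $200\sigma\le2m$,
$$
e^{2m}\,\mathbb EJ^2\le2(281e^4\cdot10^{-5})^m+2(M+1)e^{4m+2}25^{-N}\le2(0.16)^4+2(e^2/25)^N\le1.
$$
Here we used $M+1\le e^N$ and $4m+2\le N$. Thus
$$
\|J(v,u)\|_2\le e^{-m}. \tag{11}
$$

**Step 4: From log-odds to divergence.** Define
$$
S_0=\sum_up(u)\varepsilon(u,o)^2,\qquad S_1=\sum_{u,v}p(u)p(v)\varepsilon(v,u)^2,\qquad S_2=\sum_{u,v}p(u)p(v)\varepsilon(v,u)^2J(v,u),
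$$
and put $r=200m\eta^2/N$. Apply Minkowski's inequality to $S_0$ and $S_1$, and Cauchy–Schwarz to each term of $S_2$. With (5), (7) and (11), this gives
$$
\|S_0\|_{m/2}\le100m\sigma^2/N,\qquad\|S_1\|_{m/2}\le r,\qquad\mathbb ES_2\le e^{-m}r. \tag{12}
$$
By Jensen's inequality, $\sum_up(u)e^{\varepsilon(u,o)}\ge e^{-\sqrt{S_0}}$. Hence $R_o(u)\le e^{\sqrt{S_0}}p(u)e^{\varepsilon(u,o)}$. Convexity of KL in its second argument and (4) yield
$$
\mathrm{KL}(p\|\hat p_N)\le\sum_uR_o(u)\,\mathrm{KL}(p\|R_u)\le\frac{e^{\sqrt{S_0}}}2\sum_{u,v}p(u)p(v)\varepsilon(v,u)^2e^{g(v,u)}.
$$
Let $G=\{\max_vU(v)\le M\}\cap\{S_0\le1\}$. On $G$, (8) gives $e^g\le e+J$ for every pair, so
$$
\mathrm{KL}(p\|\hat p_N)\,\mathbf 1_G\le\tfrac e2(eS_1+S_2). \tag{13}
$$

**Step 5: Conclusion.** By (10), (12) and Markov's inequality,
$$
\mathbb P(G^c)\le\rho+(100m\sigma^2/N)^{m/2}\le\rho+e^{-m}. \tag{14}
$$
Similarly, $\mathbb P(S_1>e^2r)\le e^{-m}$ and $\mathbb P(S_2>r)\le e^{-m}$. Outside these three events, (13) gives
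$$\mathrm{KL}(p\|\hat p_N)\le\tfrac e2(e^3+1)r\le6000\,m\eta^2/N.\qquad\blacksquare$$

## Appendix B. Extension to Entire Texts

*Proof of Theorem 2.4.* Let $G_x$ be the event $G$ at context $x$. By (12) and (13),
$$
\mathbb E\bigl[\mathrm{KL}(p^*(\cdot|x)\|\hat p_N(\cdot|x))\mathbf 1_{G_x}\bigr]\le\tfrac e2(e+e^{-4})r\le800\,m\eta^2/N.
$$
For each realisation, let $Q$ be the text law that uses $\hat p_N(\cdot|x)$ where $G_x$ holds and $p^*(\cdot|x)$ elsewhere. The chain rule gives
$$
\mathrm{KL}(P^*\|Q)=\sum_{t=1}^T\sum_{x\in\mathcal V^{t-1}}P^*(x)\,\mathbf 1_{G_x}\,\mathrm{KL}(p^*(\cdot|x)\|\hat p_N(\cdot|x)).
$$
The prefix probabilities $P^*(x)$ are deterministic. Hence $\mathbb E\,\mathrm{KL}(P^*\|Q)\le800\,mT\eta^2/N$, whatever the dependence between contexts.

Let $\mathcal B$ be the set of texts with a proper prefix $x$ at which $G_x$ fails. The laws $Q$ and $\hat P$ agree on every text outside $\mathcal B$, so
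$$
\mathrm{TV}(P^*,\hat P)=\sum_y(P^*(y)-\hat P(y))_+\le P^*(\mathcal B)+\mathrm{TV}(P^*,Q).
$$
The first term has expectation at most $T\max_x\mathbb P(G_x^c)$, which (14) bounds. By the inequalities of Pinsker and Jensen, the second has expectation at most $20\eta\sqrt{mT/N}$. ∎

## Appendix C. Proofs of the Lower Bounds and the Threshold

### C.1 Proof of Theorem 3.1

Let $\ell(z)=1/(1+e^{-z})$ and fix a token $a$. For $\theta=\pm\Delta$ with $0<\Delta\le1$, let $p^*(a)=\ell(\theta)$, and divide the remaining mass equally. Take i.i.d. variables $Y_i$ with mean $\theta$ and variance at most $\eta^2$, and set
$$
\delta_i(a)=\tfrac12(Y_i-\theta),\qquad\delta_i(v)=-\tfrac12(Y_i-\theta)\quad(v\ne a).
$$
Conditions (a)–(d) hold. Also $p_i(a)=\ell(Y_i)$, so $p_i$ is a function of $Y_i$ alone.

The two possible values of $p^*(a)$ are $(1\pm h)/2$, where $h=\tanh(\Delta/2)\in[\Delta/3,\Delta/2]$. Guess the sign of $\theta$ by comparing $\tilde p(a)$ with $1/2$. A wrong guess implies $\|\tilde p-p^*\|_\infty\ge\Delta/6$.

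**Part 1.** Let $Y_i\in\{-\eta,\eta\}$ have mean $\theta$, where $\gamma=\Delta/\eta\le1/2$. Then $\|\delta_i\|_\infty\le\eta$. The two laws $\mu_\pm$ of $(Y_1,\dots,Y_N)$ satisfy
$$
\mathrm{KL}(\mu_+\|\mu_-)=N\gamma\log\frac{1+\gamma}{1-\gamma}\le4N\gamma^2. \tag{15}
$$
The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}(\mu_+\|\mu_-)}$ (Tsybakov, 2009, Chapter 2). With $\gamma^2=\frac1{4N}\log\frac1{4\beta}$, one of them is at least $\beta$.

**Part 2.** Put $\kappa=f/(2N)$ and $\Delta=\eta\sqrt\kappa$. Let $Y_i=\theta/\kappa$ with probability $\kappa$, and $Y_i=0$ otherwise. Its variance is at most $\eta^2$.

By Markov's inequality, with probability at least $1/2$ at most $f$ of the $Y_i$ are nonzero. In that event, let those providers report as though $Y_i=0$. The resulting input is the same for both signs. For one sign, the guess is therefore wrong with overall probability at least $1/4$. Finally, $\Delta/6\ge\frac\eta9\sqrt{f/N}$.

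**Part 3.** Put $\Delta=\min\{\eta/(4\sqrt N),1/\sqrt T\}$ and draw $z$ uniformly from $\{-1,1\}^T$. At all contexts of position $t$, use one copy of the construction in part 1 with $\theta=z_t\Delta$. The copies are independent across positions. Write $P_z$ for the resulting consensus text law.

By (15) and Pinsker's inequality, $\mathrm{TV}(\mu_+,\mu_-)\le1/2$. Hence $\mu_\pm=\frac12\nu+\frac12\nu_\pm$ for some probability laws $\nu,\nu_+,\nu_-$. Generate the data at each position by first choosing the component with a fair coin. Let $A$ be the set of positions where $\nu$ was chosen, and put $n=|A|$. Given the data, $A$ and the signs outside $A$, the signs in $A$ are uniform. Pair $z$ with the vector $z'$ obtained by flipping these signs. The triangle inequality gives
$$
\mathbb E\,\mathrm{TV}(P_z,\tilde P)\ge\tfrac12\,\mathbb E\,\mathrm{TV}(P_z,P_{z'}).
$$

Suppose $n\ge1$. For $t\in A$, let $X_t=z_t$ if token $t$ is $a$, and $X_t=-z_t$ otherwise. These signs are i.i.d., with mean $h$ under $P_z$ and mean $-h$ under $P_{z'}$. Put $\lambda=n^{-1/2}$ and $\Phi=\sin(\lambda\sum_{t\in A}X_t)$. Then
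$$
\mathbb E_{P_z}\Phi=-\mathbb E_{P_{z'}}\Phi=\mathrm{Im}\,(\cos\lambda+\mathrm ih\sin\lambda)^n.
$$
This complex power has modulus at least $(1-\frac1{2n})^n\ge\frac12$. Its argument $n\arctan(h\tan\lambda)$ lies in $[\frac\pi4h\sqrt n,\ 0.8]$, because $h\sqrt n\le1/2$ and $\lambda\le\tan\lambda\le1.6\lambda$. Its imaginary part is thus at least $h\sqrt n/4$. As $|\Phi|\le1$, we obtain $\mathrm{TV}(P_z,P_{z'})\ge h\sqrt n/4$.

Since $\mathbb E\sqrt n\ge\mathbb En/\sqrt T=\sqrt T/2$, the error averaged over $z$ is at least
$$
\frac{h\sqrt T}{16}\ge\frac{\Delta\sqrt T}{48}\ge\frac1{192}\min\{1,\eta\sqrt{T/N}\}.
$$
Some fixed $z$ has at least this expected error. ∎

### C.2 Proof of Theorem 3.2

**Part 1.** Condition (2) holds for large $N$. Moreover,
$$\rho\le(16/17)^{2N}\bigl(N\log N/(16\sigma)\bigr)^{18m},$$
which is exponentially small. Apply Theorem 2.4 with $T=1$.

**Part 2.** We hide the correct token among decoys, using no exceptional providers. Put
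$$
H=3N\log N,\qquad\kappa=\frac{\sigma^2}{2H^2},\qquad L=\bigl\lceil(5N\log N/\sigma)^{2N}\bigr\rceil.
$$
Choose $\mathcal V_0\subseteq\mathcal V$ of size $L$, and draw $a$ uniformly from $\mathcal V_0$. Define $p^*$ by the following unnormalised weights. Token $a$ has weight $1$, every other token of $\mathcal V_0$ has weight $e^{-H(1-\kappa)}$, and any remaining tokens share weight $e^{-H}$ equally. Since $\log L=(2+o(1))N\log N$, we have $p^*(a)\to1$.

For $v\in\mathcal V_0\setminus\{a\}$, let $\delta_i(v)=H(B_{iv}-\kappa)$, where the $B_{iv}$ are independent Bernoulli$(\kappa)$ variables. All other perturbations are zero. For each fixed $a$, conditions (b) and (c) hold, and (a) holds because $2H^2\kappa=\sigma^2$. Condition (d) holds for large $N$ because
$$\mathbb E\,\mathrm{Var}_{p^*}(\delta_i)\le(1-p^*(a))\,\sigma^2/2\to0.$$

Set $B_{ia}=1$ for all $i$. Provider $i$ then gives every $v\in\mathcal V_0$ the unnormalised weight $e^{H(B_{iv}-1)}$, so the reports are a function of the matrix $B$ alone. Let $A$ be the set of all-ones columns of $B$. As a function of $a$, the likelihood of $B$ is constant on $A$ and zero elsewhere. Thus $a$ is uniform on $A$ given $B$. Since $|A|-1\sim\mathrm{Bin}(L-1,\kappa^N)$, every aggregator satisfies
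$$
\mathbb E\,\tilde p(a)\le\mathbb E\frac1{|A|}=\frac{1-(1-\kappa^N)^L}{L\kappa^N}\le(18/25)^N.
$$
For some fixed $a$, it follows that $\mathbb E\|\tilde p-p^*\|_\infty\ge p^*(a)-(18/25)^N$, which tends to one. ∎

### C.3 Condition (a) Cannot Be Deleted

Take $\mathcal V=\{0,1\}$, $p^*(1)/p^*(0)=e^{-H}$ and $\kappa=e^{-H/2}$. Let $\delta_i(0)=0$. Independently for each $i$, let $\delta_i(1)=H$ with probability $1-\kappa$, and $\delta_i(1)=-H(1-\kappa)/\kappa$ otherwise. The perturbations are centred, and $\mathbb E\,\mathrm{Var}_{p^*}(\delta_i)\le H^2e^{-H/2}$.

Fix $N$ and let $H\to\infty$. Condition (d) eventually holds, and all $N$ reports are uniform with probability tending to one. The same is true with the two tokens exchanged. The two consensus distributions are at $\ell_\infty$ distance tending to one, so every aggregator has worst-case expected error at least $1/2$.

## Appendix D. Proof of Proposition 3.3

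In the bounded model, put $d_i=\delta_i-\sum_up^*(u)\delta_i(u)$ and $\bar d=N^{-1}\sum_id_i$. This centring is also used by Wu et al. (2026). We have $|d_i|\le2$, and conditions (b)–(d) give
$$\mathbb E\sum_vp^*(v)\bar d(v)^2\le\eta^2/N.$$
For $|z|\le2$, the power series of $\psi$ gives $0\le\psi(z)\le\psi(2)z^2/4\le1.1z^2$.

**Part 1.** Since $p^{\log}_N\propto p^*e^{\bar d}$, the first bound follows from the first inequality in (4). The second follows from the chain rule and Pinsker's inequality, as in Appendix B.

**Part 2.** Let $A_i=\sum_vp^*(v)\psi(d_i(v))$, so that $0\le A_i\le1.1\,\mathrm{Var}_{p^*}(\delta_i)$. Then
$$
\frac{p_i(v)}{p^*(v)}-1-d_i(v)=\frac{\psi(d_i(v))-A_i(1+d_i(v))}{1+A_i}.
$$
The right side has $L^1(p^*)$ norm at most $4A_i$. Averaging over $i$ gives $\mathbb E\,\mathrm{TV}(\bar p_N,p^*)\le\eta/(2\sqrt N)+2.2\eta^2$.

Changing one provider changes this distance by at most $1/N$. By the bounded differences inequality (McDiarmid, 1989), the distance exceeds its mean by more than $t$ with probability at most $e^{-2Nt^2}$.

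**Part 3.** Take two tokens with $p^*(1)=\ell(-2)$. Let $\delta_i(0)=0$, and let $\delta_i(1)$ be uniform on $\{-\eta,\eta\}$. On $[-3,-1]$ we have $\ell\in[0.047,0.27]$, and hence $\ell''=\ell(1-\ell)(1-2\ell)\ge1/25$. By the strong law of large numbers,
$$
\bar p_N(1)-p^*(1)\to\tfrac12\bigl(\ell(-2+\eta)+\ell(-2-\eta)\bigr)-\ell(-2)\ge\eta^2/50.
$$

**Part 4.** Take one unperturbed token $a$ of weight $1$, and $N^2$ decoys of weight $N^{-3}$ each. Perturb the decoys as in Appendix C.2, now with $H=4N\log N$ and $\kappa=\sigma^2/(2H^2)$. Then $p^*(a)\to1$, and Assumption 2.2 holds for large $N$.

Since $N^3\kappa\to\infty$, with probability tending to one some decoy $v$ has $B_{iv}=1$ for some $i$. Its weight in the logarithmic pool is at least $N^{-3}e^{H/N-H\kappa}=(1-o(1))N$, while $a$ keeps weight $1$. Hence $p_N^{\log}(a)\to0$ in probability. ∎
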